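# Confounded but Learnable: The Price of an Arbitrary Logging Policy in Two-Tower Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An additive two-tower model explains a click by the sum of a position logit and a relevance logit, and ranks by the latter [6]. Its training data come from a production system. That system often knows things the new model does not, such as retired features, business rules, or editorial judgments.

Zhang et al. [15] observed that two-tower models get worse as this logging policy gets better. Hager, Zoeter and de Rijke [7] separated two causes. One is *identifiability*, which calls for document swaps [4] or overlapping features across ranks. The other is *misspecification*, in particular variables that the policy uses and the relevance tower lacks. Their remedies are to repair the model, or to randomize and reweight. Neither applies to a deterministic policy whose inputs are lost. This leaves a basic question open: has such a policy destroyed the information about relevance, or does standard training merely fail to use it?

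Existing corrections rely on properties of the policy. They use randomized swaps [9], disagreements between rankers [1], past A/B tests as instruments [5], or heteroskedasticity and moment restrictions on ranking residuals [8].

In this work, we place no restriction on how the policy orders its candidates. It may be deterministic and listwise, and it may see the true relevance. We assume instead that candidates are drawn independently given the query, and that each ranking is shown repeatedly. For order $n$ lists of length $K$, each shown $T$ times in one fixed order, we prove three results.

1. **Confounded logs can replace supervised data** (Theorem 1). With $T=O(\log nK)$, the error of *any* supervised learner on order $nK$ unbiased binary labels can be matched, up to an additive $\tilde O(\sqrt{K/n})$. This overhead does not depend on the policy or on the complexity of the relevance tower.
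2. **The overhead is unavoidable** (Theorem 2). For linear towers in dimension $d$ and large $n$, the minimax squared error is of order
$$\frac{d}{nK}+\frac{\min(d,K)}{n}.$$
The first term is the cost of learning under full randomization. A closed-form estimator attains the rate.
3. **Repetition is unavoidable** (Theorem 3). For every finite $T$, two deterministic rankers can generate identically distributed logs while the true relevance orders are opposite. For fixed $K$, accuracy $\epsilon$ requires $T=\Omega(\log(1/\epsilon))$.

Several ingredients have precedents. Aggregating outcomes to cancel sorting within a group is an established device in the economics of education [12]. Additive list-level rewards are used in off-policy evaluation with known randomization [13]. Learning from totals alone is learning from label proportions, which costs a factor $K$ in sample size [3]. Our reduction pays that factor only for $K$ bias parameters, and not for the relevance tower. Aiyer and Shao [2] use the logit series of Lemma 1 and logarithmically many repeated comparisons to rank under preference heterogeneity. The selection rule in Lemma 3 is a minimax median-of-means rule [10], and Example 1 is an instance of collider bias [11]. To our knowledge, the three theorems are new.

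## 2 Identifiability under Hidden Confounding

Queries $q$ are i.i.d., and each has a distribution $P_q$ over documents $(x,u,\gamma)$. Here $x$ is the observed feature vector, $u$ contains hidden features, and $\gamma$ is the unobserved relevance logit. A *list* consists of $K\ge2$ independent draws from $P_q$.

Each query contributes two independently drawn lists. If $P_q$ does not depend on $q$, which we call a *single population*, any two lists can be paired and this is no restriction.

A *logging policy* is any rule, possibly randomized, that maps $q$ and $(x_i,u_i,\gamma_i)_{i\le K}$ to a permutation $(k_1,\dots,k_K)$ of the ranks. That ranking is shown in $T$ sessions. Given the query, documents and ranks, the click counts are independent:
$$N_i\sim\mathrm{Binomial}\big(T,\ \sigma(\theta_{k_i}+\gamma_i)\big),\tag{1}$$
where $\sigma$ is the sigmoid. The log records $(x_i,k_i,N_i)_{i\le K}$. The index $i$ is the order of drawing; a random shuffle of the displayed list serves equally well.

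The policy and the position bias $\theta$ are unknown. We assume $|\theta_k|+|\gamma|\le L$ for a known $L\ge2$. *The positive constants $C$ and $c$ depend only on $L$* and may change from line to line.

The target is $r_q(x)=\mathbb E[\gamma\mid q,x]$. Adding a constant per query does not change a ranking, so we use
$$\langle f,h\rangle=\mathbb E\,\mathrm{Cov}\big(f(x),h(x)\mid q\big),\qquad \|h\|^2=\langle h,h\rangle,$$
and call $\|f-r\|$ the *error* of a tower $f$. Its square is, up to a factor of two, the excess pairwise squared loss. We do not assume that the tower can represent $r$. Euclidean norms are written $|\cdot|$.

### 2.1 Failure of the standard objective

**Example 1 (A perfect policy reverses the learned ranking).** Let $K=2$, let $x$ and $u$ be independent fair bits, and let $\gamma=\epsilon x+u$ with $0<\epsilon<1$. Documents with $x=1$ are better. The policy sorts by $\gamma$ and breaks ties at random.

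The four values of $\gamma$, in increasing order, reach rank 1 with probabilities $\frac18,\frac38,\frac58,\frac78$. Hence $P(u=1\mid x,k)$ is:

| | $x=0$ | $x=1$ |
|---|---|---|
| $k=1$ | $5/6$ | $7/10$ |
| $k=2$ | $3/10$ | $1/6$ |

For small $\epsilon$, documents with $x=1$ therefore have the lower click rate at both ranks.

Now fit $\sigma(b_k+f(x))$ by population maximum likelihood. Stationarity in $b_k$ makes the weighted residuals at rank $k$ sum to zero. If $f(1)\ge f(0)$, the residual of $x=1$ is then negative at both ranks, which contradicts stationarity in $f(1)$. So $f(1)<f(0)$.

### 2.2 Identification through list totals

A policy decides which document receives which bias, but it hands out every bias exactly once:
$$\sum_i(\theta_{k_i}+\gamma_i)=\sum_k\theta_k+\sum_i\gamma_i.\tag{2}$$
To use this, we need nearly unbiased estimates of the logits. Let $H_j=\sum_{l=1}^j1/l$, with $H_0=0$. Define the *label* $y_i$ as $H_{N_i}-H_{T-N_i}$, clipped to $[-2L,2L]$. Let $\varepsilon_T$ be its largest absolute bias over logits in $[-L,L]$, and let $\kappa=\sigma(-L)$.

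**Lemma 1 (Logit labels).** *We have $\varepsilon_T\le Ce^{-\kappa T/9}$.*

*Proof.* Let $N\sim\mathrm{Binomial}(T,p)$ with $p\in[\kappa,1-\kappa]$. From $H_N=\int_0^1\frac{1-s^N}{1-s}\,ds$ we get $\mathbb EH_N=\sum_{j\le T}(1-(1-p)^j)/j$. Hence
$$\mathbb E[H_N-H_{T-N}]=\sum_{j=1}^T\frac{p^j-(1-p)^j}{j}.$$
The infinite series equals $\log\frac p{1-p}$, and its tail is at most $e^{-\kappa T}/\kappa$ in absolute value.

If $N$ and $T-N$ are both at least $\kappa T/2$, then $|H_N-H_{T-N}|\le\log(2/\kappa)\le2L$, so no clipping occurs. By Chernoff's bound, this fails with probability at most $2e^{-\kappa T/8}$. Clipping moves the label by at most $H_T$, so it changes the mean by at most $2H_Te^{-\kappa T/8}$. ∎

We can thus write
$$y_i=\theta_{k_i}+\gamma_i+e_i+\zeta_i,\qquad |e_i|\le\varepsilon_T.\tag{3}$$
Given the query, documents and ranks, the $\zeta_i$ are independent and centered, with variance at most $4L^2$.

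Let $\Delta$ denote the difference between the $i$-th documents of a query's two lists, as in $\Delta y_i=y_i-y_i'$. Define
$$Z=\frac1{\sqrt{2K}}\sum_i\Delta y_i,\qquad D_f=\frac1{\sqrt{2K}}\sum_i\Delta f(x_i).$$

**Lemma 2 (Policy-invariant moments).** *Suppose $K\varepsilon_T^2\le1$, $|f|\le L$ and $\|h\|<\infty$. Under every logging policy,*
$$\big|\mathbb E[D_h(Z-D_f)]-\langle h,r-f\rangle\big|\le\sqrt{2K}\,\varepsilon_T\|h\|,\qquad \mathbb E[D_h^2(Z-D_f)^2]\le C\|h\|^2.$$

*Proof.* Put $A_i=\Delta h(x_i)$ and $B_i=\Delta(\gamma_i-f(x_i))$. By (2) and (3), the position bias cancels:
$$\sqrt{2K}\,(Z-D_f)=\sum_iB_i+\sum_i\Delta\zeta_i+\sum_i\Delta e_i.$$
We treat the three sums in turn.

Given $q$, the pairs $(A_i,B_i)$ are i.i.d. and centered, with $|B_i|\le4L$. Also $\mathbb EA_i^2=2\|h\|^2$ and $\mathbb EA_iB_i=2\langle h,r-f\rangle$. So $\mathbb ED_h^2=\|h\|^2$, and the first sum contributes exactly $\langle h,r-f\rangle$ to the mean. With all expectations conditional on $q$,
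$$\mathbb E\Big[\big(\textstyle\sum A_i\big)^2\big(\sum B_i\big)^2\Big]=K\,\mathbb EA_1^2B_1^2+K(K-1)\big(\mathbb EA_1^2\,\mathbb EB_1^2+2(\mathbb EA_1B_1)^2\big)\le48L^2K^2\,\mathbb EA_1^2.$$

Given the query, documents and ranks, the second sum is centered with variance at most $8KL^2$. The third is at most $2K\varepsilon_T$ in absolute value. Both claims now follow from the Cauchy–Schwarz inequality. ∎

For two towers bounded by $L$, consider the loss difference
$$W(f,g)=(Z-D_f)^2-(Z-D_g)^2=2D_{g-f}\big(Z-D_{(f+g)/2}\big).$$
Lemma 2 gives
$$\Big|\mathbb EW(f,g)-\big(\|f-r\|^2-\|g-r\|^2\big)\Big|\le C\sqrt K\varepsilon_T\|f-g\|,\qquad \mathrm{Var}\,W(f,g)\le C\|f-g\|^2.\tag{4}$$
Thus, *as $T$ grows, list totals order relevance towers by their true error under every logging policy.*

## 3 Removing the Influence of the Logging Policy

Training on totals turns $K$ labels into one. We avoid this loss by training the relevance tower on individual labels and using the totals only to choose the bias tower. From here on, the log contains $n$ *training* queries and $n$ *validation* queries.

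**Lemma 3 (Model selection on confounded logs).** *Let $\mathcal F$ be a finite set of towers bounded by $L$, chosen independently of the validation queries. Suppose $K\varepsilon_T^2\le1$ and $0<\delta<1/3$. There is a selection rule that, under every logging policy and with probability at least $1-\delta$, returns $\hat f$ with*
$$\|\hat f-r\|\le\min_{f\in\mathcal F}\|f-r\|+C\sqrt{\frac{\log(|\mathcal F|/\delta)}n}+C\sqrt K\varepsilon_T.$$

*Proof.* Let $J$ be the smallest odd integer at least $8\log(|\mathcal F|^2/\delta)$. If $J>n$, the claim is trivial because all errors are at most $2L$. Otherwise, form $J$ disjoint blocks of $\lfloor n/J\rfloor$ validation queries. Let $\hat W(f,g)$ be the median of the block averages of $W(f,g)$, and select
$$\hat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}\hat W(f,g).$$

By Chebyshev's inequality, each block average is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median is within this range with probability at least $1-e^{-J/8}$. A union bound and (4) show that, with probability at least $1-\delta$, all pairs satisfy
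$$\Big|\hat W(f,g)-\big(\|f-r\|^2-\|g-r\|^2\big)\Big|\le\eta\big(\|f-r\|+\|g-r\|\big),$$
where $\eta=C(\sqrt{J/n}+\sqrt K\varepsilon_T)$.

Let $f^*$ have the smallest error $a$. A tower $g$ with error $t\ge a$ satisfies
$$\hat W(f^*,g)\le(a+t)\big(\eta-(t-a)\big)\le(2a+\eta)\eta.$$
By the choice of $\hat f$, it follows that $\hat W(\hat f,f^*)\le(2a+\eta)\eta$. If $\hat f$ had error $t>a+2\eta$, we would have $\hat W(\hat f,f^*)\ge(t+a)(t-a-\eta)>(2a+2\eta)\eta$, a contradiction. ∎

Our benchmark is a supervised problem with no positions and no policy. The *reference sample* has $n$ queries, each with $2K$ independent documents from $P_q$. For each document it reveals $x$ and an independently drawn label in $\{-3L,3L\}$ with mean $\gamma$.

**Theorem 1 (Reduction to supervised learning).** *Let $\mathcal A$ be any learning algorithm that outputs towers bounded by $L$. Let $0<\delta<1/3$ and $T\ge C\log(nK/\delta)$. There is a procedure, using only $\mathcal A$, $L$, $\delta$ and the click log, with the following property. If $\mathcal A$ has error at most $\rho$ on the reference sample with probability at least $1-\delta$, then under every position bias and every logging policy, the procedure returns $\hat f$ with*
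$$\|\hat f-r\|\le\rho+C\sqrt{\frac{K\log(nK/\delta)}{n}}$$
*with probability at least $1-3\delta$.*

*Proof.* Let $\tau=\delta/(nK)$. By Lemma 1, we have $\varepsilon_T\le\tau$. Take a grid in $[-L,L]^K$ of at most $(2L/\tau+2)^K$ points that comes within $\tau$ of every point in the maximum norm. The procedure has three steps.

1. For each grid point $b$, round each training value $y_i-b_{k_i}\in[-3L,3L]$ to $\pm3L$, independently and without bias.
2. Run $\mathcal A$ on the features and rounded labels, grouped by query and without the ranks. Call the result $f_b$.
3. Select among the towers $f_b$ with Lemma 3.

Fix a grid point $b$ within $\tau$ of $\theta$, and condition on all training queries, documents and ranks. By (3), the rounded labels are independent, with means $\gamma_i+e_i+\theta_{k_i}-b_{k_i}$. Each mean is within $2\tau$ of $\gamma_i$, so each label is within total variation distance $2\tau/(6L)$ of a reference label.

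The law of the reference labels does not involve the ranks. Summing over $2nK$ labels and removing the conditioning, the input of $\mathcal A$ is within total variation distance $\delta$ of the reference sample. Hence $\|f_b-r\|\le\rho$ with probability at least $1-2\delta$. Apply Lemma 3 with $\log|\mathcal F|\le CK\log(nK/\delta)$ and $\sqrt K\varepsilon_T\le1/n$. ∎

The selected $b$ need not be close to $\theta$: the guarantee for relevance does not pass through an estimate of position bias.

As an illustration, take a single population with $r$ in a finite class $\mathcal H$ of towers bounded by $L$. Least squares has $\rho^2=O(\log(|\mathcal H|/\delta)/(nK))$, so the squared error from confounded logs is $O(\log|\mathcal H|/(nK))+\tilde O(K/n)$. The corresponding guarantee from totals alone is $\tilde O(\log|\mathcal H|/n)$ [3].

More generally, fix $K$ and $\delta$. If $\rho\gg\sqrt{\log n/n}$, as with the usual nonparametric rates, the bound is $(1+o(1))\rho$. Thus, *for rich relevance towers, an arbitrary logging policy does not change the rate of learning.*

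## 4 The Price of Confounding

### 4.1 Price in queries

Consider linear towers on whitened features: $x\in\mathbb R^d$ and $\mathrm{Cov}(x\mid q)=I$. Put $\beta_q=\mathrm{Cov}(x,\gamma\mid q)$ and $\beta=\mathbb E\beta_q$. Then $|\beta_q|\le L$, and
$$\|w^\top x-r\|^2=\|\beta^\top x-r\|^2+|w-\beta|^2.$$
So $\beta$ is the best linear tower, whether or not $r$ is linear. Define
$$R(n,T)=\inf_{\hat\beta}\ \sup\ \mathbb E|\hat\beta-\beta|^2,$$
where the supremum ranges over all such distributions, position biases and logging policies.

**Theorem 2 (Minimax rate).** *For all $n$ and $T$,*
$$R(n,T)\le C\Big(\frac d{nK}+\frac{\min(d,K)}n+Ke^{-cT}\Big).$$
*If $n\ge\max(K^6,d/K)$, then for every $T$,*
$$R(n,T)\ge c\Big(\frac d{nK}+\frac{\min(d,K)}n\Big).$$
*The lower bound holds for a single population with $\gamma=\beta^\top x+\xi$ and $\xi$ independent of $x$, even if all click probabilities are revealed.*

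The bounds match once $T\ge C\log(nK)$. We prove the lower bound in Appendix A.

*Proof of the upper bound.* If $K\varepsilon_T^2>1$, the estimator $\hat\beta=0$ suffices. Otherwise, for $b\in\mathbb R^K$, let $a(b)$ be the training average of
$$\frac1{2K}\sum_i\Delta x_i\,\Delta(y_i-b_{k_i}).$$
Then $a(b)=a(0)-Bb$ for an observed $d\times K$ matrix $B$. Let $\Pi$ be the orthogonal projection onto its column space. Let $\tilde\beta$ be the validation average of $Z\sum_i\Delta x_i/\sqrt{2K}$. Define
$$\hat\beta=(I-\Pi)\,a(0)+\Pi\tilde\beta.\tag{5}$$
Since $(I-\Pi)B=0$, we may replace $a(0)$ by $a(\theta)$ in (5). Therefore
$$|\hat\beta-\beta|^2\le|a(\theta)-\beta|^2+|\Pi(\tilde\beta-\beta)|^2.$$

For the second term, apply Lemma 2 with $f=0$ and $h=v^\top x$ for unit vectors $v$. The bias of $\tilde\beta$ has norm at most $\sqrt{2K}\varepsilon_T$, and its covariance is at most $(C/n)I$. The projection is independent of $\tilde\beta$ and has rank at most $\min(d,K)$. So this term has expectation at most $C\min(d,K)/n+2K\varepsilon_T^2$.

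For the first term, (3) writes each summand of $a(\theta)$ as $V+V'$, where
$$V=\frac1{2K}\sum_i\Delta x_i(\Delta\gamma_i+\Delta\zeta_i),\qquad V'=\frac1{2K}\sum_i\Delta x_i\,\Delta e_i.$$
Given $q$, the terms of $V$ are uncorrelated and $\mathbb E|\Delta x_i|^2=2d$. Thus $V$ has conditional mean $\beta_q$ and conditional total variance at most $Cd/K$. Its training average has mean squared error at most $(Cd/K+L^2)/n$ around $\beta$.

For every unit vector $v$, we have $\mathbb E(v^\top V')^2\le2\varepsilon_T^2$. So the training average of $V'$ has second moment at most $2\varepsilon_T^2(1+d/n)$. Adding these bounds, and using $\varepsilon_T^2\le1/K$ and Lemma 1, completes the proof. ∎

For a single population under uniformly random rankings, the same calculation shows that $a(0)$ has risk $O(d/(nK)+\varepsilon_T^2)$ when $K\varepsilon_T^2\le1$. Thus, *the worst-case price of confounding is $\min(d,K)/n$, which changes the risk by only a constant factor once $d\ge K^2$.*

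### 4.2 Price in repeated impressions

Repeating a ranking creates no swaps and no new feature overlap. Under hidden confounding, it is nevertheless indispensable.

**Theorem 3 (Unidentifiability under bounded repetition).** *Fix $K\ge2$ and $\theta$ with distinct entries. There is $A=A(\theta)<\infty$ such that the following holds for all $T\ge1$ and $|\beta|\le e^{-AT}$. Let $x$ be a uniform sign and $\gamma=\beta x+\xi$, with $\xi$ uniform on $[-1,1]$ and independent of $x$. Then one can attach a hidden score $u$ to each document such that sorting by $u$ yields exactly the same distribution of logs as $\beta=0$ under uniformly random rankings.*

The proof is in Appendix B. The choices $\beta=\pm e^{-AT}$ have opposite relevance orders and indistinguishable logs, even when $\theta$ is known. The obstacle is confounding, and not only the heterogeneity of $\gamma$: if the rankings were known to be random, $T=1$ would identify the sign of $\beta$.

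Take $\theta_k=-k/(2K)$ and pad $x$ with independent signs. This gives $R(n,T)\ge e^{-2AT}$ for every $n$, with $A$ depending only on $K$. Thus, *for fixed $d$ and $K$, order $\log n$ impressions per ranking are necessary and sufficient for the optimal rate.*

## 5 Conclusion

Under the additive click model with independently drawn candidates, a policy that uses hidden features can reverse what standard training learns. With logarithmically many impressions per ranking, however, it removes little information about relevance. Our results suggest (i) retaining complete lists and their click counts, (ii) comparing relevance towers by list totals of logits, and (iii) choosing the bias tower by that comparison while training the relevance tower on individual labels. The results are theoretical, and Appendix C discusses their limits.

## A Lower bound on the number of queries

We prove the lower bound of Theorem 2 by building policies under which order $\min(d,K)$ coordinates of $\beta$ are visible essentially only through list averages.

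Write $\mathsf h(P,Q)=\|\sqrt p-\sqrt q\|_{L^2}$ for the Hellinger distance. It dominates total variation, and its square is subadditive over products. We use Assouad's lemma [14] in the following form. Suppose $\beta$ ranges over $\prod_j\{\pm a_j\}$, and changing one sign changes the law of the data by at most $1/2$ in total variation. Then every estimator has maximal squared risk at least $\sum_ja_j^2/4$.

**Documents and position bias.** Let $m=\min(d,\lfloor K/2\rfloor)$. The first $m$ coordinates of $x$ are independent uniform signs. Independently, the remaining coordinates, if any, form $\sqrt{d-m}$ times a uniformly chosen signed standard basis vector. Then $\mathrm{Cov}(x)=I$.

For a small absolute constant $\alpha\le1/3$, let
$$\beta_j=\pm\frac{\alpha}{\sqrt n}\quad(j\le m),\qquad \beta_j=\pm\frac{\alpha}{\sqrt{nK}}\quad(j>m).$$
Let $\gamma=\beta^\top x+\xi$, where $\xi$ is independent of $x$ with density $g(s)\propto(1-s^2)^4$ on $[-1,1]$. Set $\theta_j=-K\beta_j$ and $\theta_{m+j}=K\beta_j$ for $j\le m$, and set all other biases to zero.

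The conditions on $n$ give $|\beta^\top x|\le2\alpha$ and $|\theta_k|\le\alpha$, so $|\theta_k|+|\gamma|\le2$. They also give
$$|\theta|^2\le K^3\alpha^2/n\le\alpha^2/\sqrt n.\tag{6}$$

**An auxiliary law.** Given the features of a list, let $\bar x_j$ be the average of coordinate $j$. For $j\le m$, put $z_{ij}=x_{ij}-\bar x_j\in[-2,2]$. Consider the $K\times K$ matrix with entries
$$\frac{1+z_{ij}/2}{K}\ \text{ at }(i,j),\qquad\frac{1-z_{ij}/2}{K}\ \text{ at }(i,m+j)\qquad(j\le m),$$
and $1/K$ elsewhere. It is doubly stochastic, so by Birkhoff's theorem it is a mixture of permutation matrices. This mixture defines a random ranking $\pi_0$ that depends on the features but not on $\beta$. Its conditional expectation $\mathbb E_0$ satisfies $\mathbb E_0\theta_{k_i}=-\sum_{j\le m}\beta_jz_{ij}$. Hence
$$\mu_i:=\beta^\top x_i+\mathbb E_0\theta_{k_i}=\sum_{j\le m}\beta_j\bar x_j+\sum_{j>m}\beta_jx_{ij}.$$

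Define a law $Q_\beta$ for the features, ranks and click logits $\lambda$ of one list. Draw the ranks from $\pi_0$, and set $\lambda_i=\mu_i+\xi_i$ with fresh independent $\xi_i\sim g$.

If $\beta$ and $\beta'$ differ in one coordinate, then $\mathbb E|\mu-\mu'|^2=4\alpha^2/n$. For $j\le m$, this uses $\mathbb E\bar x_j^2=1/K$. Since $(\sqrt g)'\in L^2$, shifting $g$ by $t$ moves it by at most $C|t|$ in Hellinger distance. Therefore
$$\mathsf h^2(Q_\beta,Q_{\beta'})\le C\alpha^2/n.\tag{7}$$

**The logging policy.** Under $Q_\beta$, the implied relevance is
$$\gamma_i=\lambda_i-\theta_{k_i}=\beta^\top x_i+\xi_i-v_i,\qquad v_i=\theta_{k_i}-\mathbb E_0\theta_{k_i}.$$
These values need not be independent, so $Q_\beta$ is not yet an instance of our model.

Let $\pi_\beta$ be the conditional law of the ranks given $(x_i,\gamma_i)_{i\le K}$ under $Q_\beta$, extended arbitrarily where it is undefined. Let $P_\beta$ be the law obtained by applying the policy $\pi_\beta$ to the independent documents defined above. This is a valid instance. Storing a random seed in $u$ makes its policy deterministic.

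The laws $P_\beta$ and $Q_\beta$ have the same features and the same conditional law of the ranks. Their distance is therefore governed by the law of $\gamma$ given the features. With $G(s)=\prod_ig(s_i)$,
$$\mathsf h^2(P_\beta,Q_\beta)=\mathbb E\,\big\|\sqrt{p_1}-\sqrt{p_0}\big\|_{L^2}^2,\qquad p_t(s)=\mathbb E_0\,G(s+tv).$$

**The distance is of second order.** Fix the features. Then $\mathbb E_0v=0$ and $|v|\le2|\theta|$. For $\eta>0$, put $F_t=\sqrt{p_t+\eta}$, and let dots denote derivatives in $t$. We have $\dot F_0=0$ and
$$|\ddot F_t|\le\frac{|\ddot p_t|}{2p_t^{1/2}}+\frac{\dot p_t^2}{4p_t^{3/2}}.$$
Where $p_t=0$, both derivatives vanish and we read the right side as zero. Hölder's inequality gives
$$\int\frac{\ddot p_t^2}{p_t}\le\mathbb E_0\int\frac{(\partial_v^2G)^2}{G},\qquad\int\frac{\dot p_t^4}{p_t^3}\le\mathbb E_0\int\frac{(\partial_vG)^4}{G^3}.$$

With $w=g'/g=-8s/(1-s^2)$, we have
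$$\frac{\partial_vG}G=\sum_iv_iw(s_i),\qquad\frac{\partial_v^2G}G=\Big(\sum_iv_iw(s_i)\Big)^2+\sum_iv_i^2w'(s_i).$$
Under $g$, the function $w$ has mean zero and a finite fourth moment, and $w'$ has a finite second moment. By independence of the coordinates, both integrals are at most $C\,\mathbb E_0|v|^4$. Hence $\|\ddot F_t\|_{L^2}\le C|\theta|^2$.

Taylor's formula gives $\|F_1-F_0\|_{L^2}\le C|\theta|^2$. Letting $\eta\downarrow0$ and using Fatou's lemma and (6),
$$\mathsf h(P_\beta,Q_\beta)\le C\alpha^2/\sqrt n.\tag{8}$$

**Applying Assouad's lemma.** By (7), (8) and the triangle inequality, neighboring parameters satisfy $\mathsf h^2(P_\beta,P_{\beta'})\le C\alpha^2/n$. For small $\alpha$, the laws of $4n$ independent lists are then within $1/2$ in total variation. Clicks are generated from $\lambda$ in a way that does not depend on $\beta$, so they add no information. Thus
$$R(n,T)\ge\frac{\alpha^2}4\Big(\frac mn+\frac{d-m}{nK}\Big).$$
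The bracket is at least $d/(nK)$ and at least $\min(d,K)/(3n)$, which proves the bound. ∎

## B Lower bound on the number of impressions

We prove Theorem 3. Constants $A_1,A_2,\dots$ depend only on $\theta$ and its length $K$. Assume $|\beta|\le1/2$.

Let $g_0$ be the uniform density on $[-1,1]$. For $x=\pm1$, put $g_x=g_0(\cdot-\beta x)$ and $\nu_x=g_x-g_0$. Then $\int\nu_x=0$, $\int|\nu_x|=|\beta|$, and $g_x=1/2$ on $I=[-1/2,1/2]$. With $z=e^\gamma$, the probability of $j$ clicks at rank $k$ is
$$M_k(j\mid\gamma)=\binom Tj\frac{(e^{\theta_k}z)^j}{(1+e^{\theta_k}z)^T}.$$
Put $M_k^0(j)=\int M_k(j\mid\gamma)g_0(\gamma)\,d\gamma$ and $d_{k,x}(j)=\int M_k(j\mid\gamma)\nu_x(\gamma)\,d\gamma$.

**Step 1: Perturbations visible at only one rank.** We claim that there are functions $\psi_{k,x}$, supported on $I$, such that for all $l$ and $j$,
$$\int M_l(j\mid\gamma)\,\psi_{k,x}(\gamma)\,d\gamma=\mathbf 1\{l=k\}\,d_{k,x}(j),\qquad\sup|\psi_{k,x}|\le e^{A_1T}|\beta|.\tag{9}$$
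Summing over $j$ then shows that $\int\psi_{k,x}=0$.

Let $\mathcal V$ be the real span of all $M_l(j\mid\cdot)$. Every $v\in\mathcal V$ has the form
$$v(z)=\frac{P(z)}{\prod_l(1+e^{\theta_l}z)^T},\qquad\deg P\le KT.$$
The possible poles $z_l=-e^{-\theta_l}$ are distinct. Let $v_k$ be the principal part of $v$ at $z_k$, and define the linear functional
$$\Lambda(v)=\int v_k(e^\gamma)\,\nu_x(\gamma)\,d\gamma.$$
For $v=M_l(j\mid\cdot)$, the principal part $v_k$ is zero if $l\ne k$, and differs from $v$ by a constant if $l=k$. So $\Lambda$ takes exactly the values required in (9).

To bound $\Lambda$, fix a small circle $\Gamma$ around $z_k$ whose closed disc lies in the open left half-plane and contains no other pole. For $z>0$, Cauchy's formula gives
$$v_k(z)=\frac1{2\pi i}\oint_\Gamma\frac{v(w)}{z-w}\,dw.$$
Hence $|\Lambda(v)|\le A_2|\beta|\max_\Gamma|v|$.

On $\Gamma$ and on the interval $e^I$, the denominator of $v$ has modulus between $e^{-A_3T}$ and $e^{A_3T}$. Expand $P$ in the Legendre polynomials of $e^I$. The coefficient of degree $j$ is at most a constant times $(2j+1)\|P\|_{L^1(e^I)}$, and the corresponding polynomial has modulus at most $A_4^j$ on $\Gamma$. Thus $\max_\Gamma|P|\le e^{A_5T}\|P\|_{L^1(e^I)}$. Together, these bounds give
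$$|\Lambda(v)|\le e^{A_1T}|\beta|\int_I|v(e^\gamma)|\,d\gamma.$$
By the Hahn–Banach theorem, $\Lambda$ extends to $L^1(I)$ with the same bound. The element of $L^\infty(I)$ that represents the extension is $\psi_{k,x}$.

**Step 2: Score profiles that sorting hides.** Let $U_{(1)}>\dots>U_{(K)}$ be the ordered values of $K$ independent uniform variables on $[0,1]$. We claim that there are bounded functions $\chi_1,\dots,\chi_K$, depending only on $K$, with
$$\int_0^1\chi_k=1,\qquad\mathbb E\prod_{k\in S}\chi_k(U_{(k)})=0\quad\text{for every nonempty }S\subseteq\{1,\dots,K\}.\tag{10}$$

Suppose $\chi_1,\dots,\chi_{k-1}$ have been chosen. For each $S\subseteq\{1,\dots,k-1\}$, including the empty set, conditioning on $U_{(k)}$ gives a function $t_S$ such that, for every bounded $\chi$,
$$\mathbb E\Big[\chi(U_{(k)})\prod_{l\in S}\chi_l(U_{(l)})\Big]=\int_0^1\chi\,t_S.$$
Here $|t_S(s)|$ is at most a constant times the density of $U_{(k)}$, which is proportional to $s^{K-k}(1-s)^{k-1}$. Since $K\ge2$, this density vanishes at an endpoint. So the constant function $1$ is not in the span of the finitely many $t_S$.

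Let $\chi\ne0$ be the residual of $1$ after orthogonal projection onto that span in $L^2[0,1]$. It is bounded and orthogonal to every $t_S$, and $\int\chi=\int\chi^2>0$. Taking $\chi_k=\chi/\int\chi$ proves (10) for all sets with largest element $k$.

**Step 3: The population.** Given $x$, let $(u,\gamma)\in[0,1]\times\mathbb R$ have density
$$g_x(\gamma)+\sum_{k=1}^K\big(\chi_k(u)-1\big)\,\psi_{k,x}(\gamma).$$
The sum is supported on $\gamma\in I$, where $g_x=1/2$. By (9), the density is nonnegative whenever $|\beta|\le e^{-AT}$ with $A$ large enough.

Integrating out $u$ gives $g_x$, so $\gamma=\beta x+\xi$ has the required law. Integrating out $\gamma$ shows that $u$ is uniform and independent of $x$. Sorting by decreasing $u$ therefore produces a uniform ranking, and the features, the ranking and the ordered scores are mutually independent.

By (9), a document with feature $x$ and score $u$ at rank $k$ receives $j$ clicks with probability
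$$M_k^0(j)+d_{k,x}(j)+\big(\chi_k(u)-1\big)d_{k,x}(j)=M_k^0(j)+\chi_k(u)\,d_{k,x}(j).$$
Let $x_{[k]}$ be the feature at rank $k$. Given the features and the ranking, the counts $(j_1,\dots,j_K)$ have probability
$$\mathbb E\prod_{k=1}^K\Big(M_k^0(j_k)+\chi_k(U_{(k)})\,d_{k,x_{[k]}}(j_k)\Big)=\prod_{k=1}^KM_k^0(j_k),$$
because (10) removes every other term in the expansion. This is the law for $\beta=0$ under uniformly random rankings. ∎

## C Practical pitfalls of list totals

First, the policy may order candidates arbitrarily, but all $K$ must be displayed and they must be independent given the query. Selecting the top $K$ from a larger pool generally violates this assumption. Identity (2) also relies on the additive click model.

Second, the two lists per query serve to cancel query-level effects. With one list per query, totals still identify relevance as $T\to\infty$, provided $r_q=r$ does not depend on $q$. Indeed, the expected total logit given the features is $\sum_k\theta_k+\sum_ir(x_i)$. This determines $r$ up to a constant, since $\mathrm{Var}\sum_ih(x_i)\ge K\,\mathrm{Var}\,h(x)$ for every $h$. We do not claim our rates in that setting.

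Third, the number of impressions required by Lemma 1 grows like $1/\kappa$, so low click rates call for frequently repeated rankings.

Finally, Theorem 1 is a statistical guarantee: its grid is exponential in $K$, whereas estimator (5) runs in polynomial time. We leave open whether the general reduction can be made efficient. The lower bound in Theorem 2 uses listwise policies and $n\ge K^6$, and we do not know whether policies that sort by a single score admit a smaller overhead.
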